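# Limit laws for Wasserstein registration on the real line: all orders, and templates without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several real samples are parametric deformations of one unknown template, and the parameters are estimated by minimizing a Wasserstein criterion of order $r\in[1,\infty)$. We find the limit of this estimator with no smoothness assumption on the template, which may have atoms, gaps or a singular part. We assume one tail condition, and deformations that are increasing, $C^1$ in the parameter, identifiable and nondegenerate.

For $r<2$ the normalization is $\sqrt n$ and the limit is driven by the almost everywhere derivative of the quantile function; for $r=1$ it is a set of minimizers, not always a single point. For $r=2$ the normalization is $\sqrt n$, and gaps in the support can make the limit biased and non-Gaussian. For $r>2$ it is $n^{1/(2(r-1))}$ and the limit is driven by the gaps alone. We also give faster rates in cases where these limits vanish.

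AMS Classification: 62F12, 62E20.
Keywords: Registration of distributions, Wasserstein distance, M-estimation, quantile process.

## 1 Introduction

Measurements of one phenomenon made under different conditions often differ by a systematic distortion, which has to be removed before they are compared or pooled. The normalization of microarrays [5] is a familiar example. In the semiparametric version of this problem, $J$ samples of size $n$ come from an unknown template $\mu$, and the $j$-th is distorted by a map of known form with unknown parameter $\theta_j^\star$.

Lescornel and Loubes [12] estimate $\theta^\star$ by undoing the distortions so that the samples become as close as possible in the distance $W_2$. Building on Freitag and Munk [9], their Theorem 4.1 proves asymptotic normality when the data have a continuous positive density on a compact interval. They raise the question of other orders $r$, in particular $r=1$, and leave it aside. Their simulations include a binomial template, to which their limit theorem does not apply.

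Consistency was studied further in [1]. The strongest limit theorem we know for this model on the line is Theorem 6 of del Barrio, Gordaliza, Lescornel and Loubes [7]. It concerns $r=2$ and allows unbounded support with moments of order greater than four. It requires a $C^2$ distribution function, a positive density on an interval, and the Csörgő–Révész condition. For fitting a parametric family to one sample, Bernton et al. [2] treat $r=1$ by the method of Pollard [13], assuming that the model distribution function is differentiable in $L^1$ with respect to the parameter. The case $r=2$ is treated in [10].

More is known about the empirical distance itself; see [3, 4, 6]. In particular, gaps and atoms are known to change its rate and limit law [4, 15]. These results do not give the law of the minimizer. Nor can one rely on convergence of the quantile process in $L^1$, which fails unless the quantile function is absolutely continuous [6, Section 2.4].

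We treat every order $r\ge1$, and ask of the template only a tail condition, together with identifiability and nondegeneracy of the model. Theorem 4.1 gives the limit and shows a transition at $r=2$. For $r=2$ it contains the theorem of [12], and it yields asymptotic normality as soon as the support is an interval. For $r\ne2$ the limit can be zero. Theorem 4.2 then gives limits at faster rates for two classes of templates. Theorem 4.3 bounds the rate for compactly supported templates and $r>1$, with a matching lower bound in the location model under a condition at the ends of the support. Multivariate observations are not considered.

As is customary in $L^1$ regression [11], we subtract from the criterion its value at $\theta^\star$ and pass to a convex limit. The difference involves only the power $r-1$ of the quantile process. When $r<2$, this power is uniformly integrable and Lebesgue's theorem on monotone functions identifies the limit. When $r\ge2$, we integrate against the Stieltjes measure of the quantile function instead.

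Section 2 sets up the model. Section 3 gives consistency with a rate, and Section 4 the limit theorems. Section 5 contains examples. The theorems are proved in the Appendix.

## 2 Deformation model and registration criterion

Let $\Lambda\subset\mathbb R^d$ be compact and convex. For $\lambda\in\Lambda$, let $\varphi_\lambda:I_a\to I_b$ be an increasing bijection between subsets of $\mathbb R$. The template $\mu$ is a probability carried by an interval $I\subset I_a$. The data are
$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
where the $\varepsilon_{ij}$ are i.i.d. with law $\mu$. The first sample is the reference, so $\theta_1=\theta_1^\star$ is fixed and the parameter is $\theta=(\theta_2,\dots,\theta_J)\in\Theta=\Lambda^{J-1}$.

Let $\mu_j^n(\theta)$ be the empirical law of $(\varphi_{\theta_j}^{-1}(X_{ij}))_{i\le n}$. Fix $r\in[1,\infty)$ and weights $a_{jk}=a_{kj}\ge0$, with $a_{jj}=0$, whose positive entries form a connected graph on $\{1,\dots,J\}$. The estimator $\widehat\theta^n$ is any measurable minimizer over $\Theta$ of
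$$M_n(\theta)=\sum_{j<k}a_{jk}\,W_r^r\big(\mu_j^n(\theta),\mu_k^n(\theta)\big).$$
For $r=2$, the weights $a_{jk}=\mathbf 1_{|j-k|=1}/(J-1)$ give the criterion of [12]. The weights $a_{jk}=J^{-2}$ for $j\neq k$ give the barycentric criterion of [7].

Let $Q$ be the left-continuous quantile function of $\mu$, and $Q_j^n$ that of the sample $(\varepsilon_{ij})_{i\le n}$. Put
$$T_j(\lambda,x)=\varphi_\lambda^{-1}\circ\varphi_{\theta_j^\star}(x),\qquad D_{jk}=Q_j^n-Q_k^n .$$
Since $T_j(\lambda,\cdot)$ is increasing,
$$M_n(\theta)=\sum_{j<k}a_{jk}\int_0^1\big|T_j(\theta_j,Q_j^n(t))-T_k(\theta_k,Q_k^n(t))\big|^r\,dt. \tag{1}$$

Three objects are attached to $Q$, whatever $\mu$ is:

- its derivative $q$, which exists almost everywhere;
- its Stieltjes measure $dQ$ on $(0,1)$, with $dQ([a,b))=Q(b)-Q(a)$;
- its jumps $g(s)=Q(s+)-Q(s)$, which are the lengths of the gaps in the support of $\mu$.

We write $x^{\langle p\rangle}=\operatorname{sign}(x)|x|^p$ and $x^\pm=\max(\pm x,0)$, and we set $0^0=1$.

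## 3 Consistency of the estimated deformations and template

The first three assumptions concern each $j\ge2$.

**A1** $T_j$ is differentiable in $\lambda$, and its gradient $\partial T_j$ in $\lambda$ is continuous on $\Lambda\times I$.

We set $V_j(x)=\partial T_j(\theta_j^\star,x)$ for $j\ge 2$, and $V_1=0$.

**A2** $\theta_j^\star$ is interior to $\Lambda$, and $\mu\{x:T_j(\lambda,x)\ne x\}>0$ for all $\lambda\ne\theta_j^\star$.

**A3** $\mu\{x:V_j(x)\cdot v\ne0\}>0$ for all $v\in\mathbb R^d\setminus\{0\}$.

The last assumption controls the tails. Let $\alpha=\min(1,r-1)$ and, for $0<t\le1/2$,
$$R(t)=Q(1-t)-Q(t),\qquad H(t)=\max_{j\ge2}\ \sup\{\|\partial T_j(\lambda,x)\|:\lambda\in\Lambda,\ Q(t)\le x\le Q(1-t)\}.$$

**A4** $\displaystyle\int_0^{1/2}\Big(H(t)^r+H(t)\,R(t)^{r-1}\,t^{-\alpha/2}\Big)\,dt<\infty.$

This holds whenever the support of $\mu$ is a compact subset of $I$. If $\|\partial T_j(\lambda,x)\|\le C(1+|x|)^\kappa$ with $\kappa\ge 0$, it holds when $\mu$ has a moment of order $\kappa r$ and a moment of some order greater than $(\kappa+r-1)/(1-\alpha/2)$. For $r=2$ and $\kappa=1$, this is the moment of order greater than four used in [7].

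### 3.1 Rate of estimation of $\theta^\star$

Set $\delta_n=n^{-1/2}$ if $r\le2$, and $\delta_n=n^{-1/(2(r-1))}$ if $r\ge2$.

**Theorem 3.1.** *Under **A1** to **A4**, $\ \widehat\theta^n-\theta^\star=O_{\mathbb P}(\delta_n)$.*

### 3.2 Recovery of the template

Let $\widehat\mu^n=J^{-1}\sum_j\mu_j^n(\widehat\theta^n)$, and let $\bar\mu^n$ be the empirical law of all the unobserved $\varepsilon_{ij}$.

**Corollary 3.2.** *Under **A1** to **A4**, $\ W_r(\widehat\mu^n,\bar\mu^n)=O_{\mathbb P}(\delta_n)$.*

## 4 Asymptotic behaviour of the estimator

### 4.1 Limiting criteria

Let $\mathbb G_1,\dots,\mathbb G_J$ be independent standard Brownian bridges, and $\Delta_{jk}=\mathbb G_j-\mathbb G_k$. For $u=(u_2,\dots,u_J)\in\mathbb R^{d(J-1)}$ and $u_1=0$, define
$$L_{jk}(u,t)=V_j(Q(t))\cdot u_j-V_k(Q(t))\cdot u_k,\qquad N(u)=\sum_{j<k}a_{jk}\int_0^1|L_{jk}(u,t)|^r\,dt.$$
If $N(u)=0$, connectedness of the graph gives $V_j(Q)\cdot u_j=0$ almost everywhere for all $j$, so $u=0$ by **A3**. Hence $N^{1/r}$ is a norm. For $r=2$ we write $N(u)=u^\top\Phi u$, with $\Phi$ symmetric and positive definite.

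The two limiting criteria are
$$\Gamma(u)=\sum_{j<k}a_{jk}\int_0^1\Big(|q(t)\Delta_{jk}(t)+L_{jk}(u,t)|^r-|q(t)\Delta_{jk}(t)|^r\Big)dt$$
and
$$\widetilde\Gamma(u)=N(u)+r\,Y\cdot u,$$
where $Y=(Y_2,\dots,Y_J)$ and
$$Y_j=\sum_k a_{jk}\int_{(0,1)}g(s)^{r-2}\Big[V_j(Q(s+))\,\Delta_{jk}^+(s)-V_j(Q(s))\,\Delta_{jk}^-(s)\Big]dQ(s). \tag{2}$$
For $r=2$ the factor $g^{r-2}$ equals one. For $r>2$ the integral is a sum over the gaps.

The notation $\widehat u_n\rightharpoonup\arg\min\Gamma$ means that the samples and the bridges can be realized on one probability space so that the distance from $\widehat u_n$ to the set $\arg\min\Gamma$ tends to zero in probability. When the minimizer is unique, $\widehat u_n$ therefore converges to it in law.

### 4.2 Limit distribution for a general template

**Theorem 4.1.** *Assume **A1** to **A4**.*

1. *If $1\le r<2$, then $\sqrt n\,(\widehat\theta^n-\theta^\star)\rightharpoonup\arg\min\Gamma$.*
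2. *If $r=2$, then $\sqrt n\,(\widehat\theta^n-\theta^\star)\rightharpoonup-\Phi^{-1}Y$.*
3. *If $r>2$, then $n^{1/(2(r-1))}(\widehat\theta^n-\theta^\star)\rightharpoonup\arg\min\widetilde\Gamma$.*

*In each case, almost surely, the integrals defining the limit converge absolutely and the set of minimizers is nonempty and compact. It is a single point when $r>1$.*

If $r=2$ and the support of $\mu$ is an interval, then $Q$ is continuous and $Y_j=\sum_ka_{jk}\int V_j(Q)\Delta_{jk}\,dQ$. The limit is then a centered Gaussian vector, even if $\mu$ has atoms or is singular.

### 4.3 Faster rates

The limit in part 3 is zero when the support has no gap. The limit in part 1 is zero when $\mu$ is singular, because $q=0$ almost everywhere. In the next theorem the two criteria exchange roles.

**Theorem 4.2.** *Assume **A1** to **A4**.*

1. *Let $r>2$. Suppose that $\|\partial T_j(\lambda,x)\|\le C(1+|x|)^\kappa$ on $\Lambda\times I$ for some $\kappa\ge0$ and all $j\ge 2$, that $Q$ is locally absolutely continuous, and that*
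$$\int_0^1(1+|Q(t)|)^\kappa\Big(q(t)\sqrt{t(1-t)}\Big)^{r-1}dt<\infty. \tag{3}$$
*Then $\sqrt n\,(\widehat\theta^n-\theta^\star)\rightharpoonup\arg\min\Gamma$.*
2. *Let $\mu$ have finite support. If $1<r<2$, then $n^{1/(2(r-1))}(\widehat\theta^n-\theta^\star)\rightharpoonup\arg\min\widetilde\Gamma$. If $r=1$, then $\mathbb P(\widehat\theta^n=\theta^\star)\to1$.*

For intermediate templates we obtain rates, but not limit laws. If $\mu$ has compact support and $r>1$, extend $Q$ to $\mathbb R$ by the constants $Q(0+)$ and $Q(1-)$, and put
$$\omega(\delta)=\Big(\int_{\mathbb R}\big(Q(t+\delta)-Q(t)\big)^{r-1}dt\Big)^{1/(r-1)}.$$

**Theorem 4.3.** *Assume **A1** to **A3**, let $r>1$, and let the support of $\mu$ be a compact subset of $I$ with at least two points.*

1. *We have $\widehat\theta^n-\theta^\star=O_{\mathbb P}(\omega(n^{-1/2}))$.*
2. *Let $J=2$ and $\varphi_\lambda(x)=x+\lambda$. Suppose that for some $\eta\in(0,1/2)$, some $c>0$ and all small $\delta>0$,*
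$$\int_\eta^{1-\eta}\big(Q(t+\delta)-Q(t)\big)^{r-1}dt\ge c\,\omega(\delta)^{r-1}. \tag{4}$$
*Then $\liminf_n\mathbb P\big(|\widehat\theta^n-\theta^\star|\ge c'\omega(n^{-1/2})\big)>0$ for some $c'>0$.*
3. *In the same location model, let $r>2$ and let $Q$ be Lipschitz near $0$ and $1$. Then $\sqrt n(\widehat\theta^n-\theta^\star)$ is tight if and only if $Q$ is absolutely continuous with $q\in L^{r-1}(0,1)$.*

## 5 Applications

### 5.1 Example 1: Regular templates

Under the assumptions of Theorem 4.1 of [12], with $\theta^\star$ interior as its proof requires, **A1** to **A4** hold with $I$ the support of $\mu$. There $dQ=dt/f(Q(t))$, where $f$ is the density of $\mu$. For $r=2$, the matrix and the Gaussian vector of [12] are $2\Phi$ and $2Y$, so we recover that result. The invertibility of $\Phi$, checked in two cases in Proposition 4.2 of [12], follows from **A3** alone. Since $q$ is bounded, (3) holds, and $\sqrt n(\widehat\theta^n-\theta^\star)\rightharpoonup\arg\min\Gamma$ for every $r\ge1$.

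### 5.2 Example 2: Location model

Let $\varphi_\lambda(x)=x+\lambda$, with $\theta^\star$ interior. For $r=1$ all the assumptions hold for every probability $\mu$ on $\mathbb R$. The earth mover's estimator is thus always $\sqrt n$-consistent.

For $J=2$, its limit is the set of medians of $t\mapsto q(t)\Delta_{21}(t)$ under Lebesgue measure. This is one point if $q$ is continuous. If $q=\mathbf 1_{[1/4,3/4]}$, it is a nontrivial interval whenever $\Delta_{21}>0$ on $[1/4,3/4]$. So uniqueness cannot be claimed in general for $r=1$.

Now let $\mu$ have density proportional to $|x|^\beta$ on $[-1,1]$, with $\beta>0$ and $r>2+1/\beta$. Then $Q(t)=(2t-1)^{\langle1/(1+\beta)\rangle}$, condition (4) holds, and $\omega(\delta)\asymp\delta^{1/(1+\beta)+1/(r-1)}$. For $J=2$ the exact rate is
$$n^{-\frac1{2(1+\beta)}-\frac1{2(r-1)}}.$$
Every exponent between $1/(2(r-1))$ and $1/2$ occurs in this way.

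### 5.3 Example 3: Scale model

Let $\varphi_\lambda(x)=x/\lambda$, $\Lambda=[1/2,2]$, $J=2$, $\theta_1^\star=\theta_2^\star=1$, $r=2$ and $\mu\ne\delta_0$. Then $V_2(x)=x$, and under **A4** the limit in Theorem 4.1 has mean
$$-\Big(\int x^2d\mu\Big)^{-1}\sum_sg(s)^2\sqrt{s(1-s)/\pi}.$$
It is centered if and only if the support has no gap. In particular it is biased for a binomial template. For a Bernoulli template with parameter $b\in(0,1)$, the limit is $-\Delta_{21}^+(1-b)/b$, which has an atom of mass $1/2$ at zero.

In this model **A4** cannot be replaced by a finite fourth moment. Let $\mu$ be carried by $\{2^m:m\ge0\}$, with $p_m=\mu((2^m,\infty))=16^{-m}/(2(m+1)^2)$. Its fourth moment is finite. The estimator is the projection on $\Lambda$ of the least squares ratio $s_n$, where
$$1-s_n=\frac{\int(Q_2^n)^2-\int(Q_1^n)^2+\int D_{21}^2}{2\int(Q_2^n)^2}.$$
The denominator has a positive limit, and the difference of second moments is $O_{\mathbb P}(n^{-1/2})$. If $F_j^n$ is the empirical distribution function of the $j$-th sample, then for every $M$,
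$$\sqrt n\int D_{21}^2\ \ge\ \sum_{m\le M}4^m\sqrt n\,|F_1^n(2^m)-F_2^n(2^m)|.$$
The right side converges in law to $Z_M=\sum_{m\le M}4^m|\Delta_{21}(1-p_m)|$. We have $\mathbb EZ_M\to\infty$, and $\mathbb EZ_M^2\le\frac\pi2(\mathbb EZ_M)^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P(Z_M>\mathbb EZ_M/2)\ge1/(2\pi)$. Hence $\sqrt n(\widehat\theta^n-\theta^\star)$ is not tight.

## A Appendix

### A.1 Notation and a tail estimate

Write $\varepsilon_{ij}=Q(\xi_{ij})$, with independent uniform variables $\xi_{ij}$. Let $G_j$ and $U_j$ be the empirical distribution and quantile functions of $(\xi_{ij})_{i\le n}$. Then $Q_j^n=Q\circ U_j$, and $U_j(t)\le s$ if and only if $t\le G_j(s)$. By Theorem A.2 we may assume that, almost surely and uniformly on $(0,1)$,
$$\sqrt n(U_j-\mathrm{id})\to\mathbb G_j,\qquad\sqrt n(G_j-\mathrm{id})\to-\mathbb G_j. \tag{5}$$

Put $\overline{\mathbb E}f=\mathbb E\int_0^1f\,dt$. Below, "a.e." and "uniformly integrable" refer to the probability $\mathbb P\otimes dt$. Positive constants $c,C$ do not depend on $n$. Since $Q$ is differentiable almost everywhere, (5) gives
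$$Q_j^n\to Q,\qquad\sqrt n\,D_{jk}\to q\,\Delta_{jk}\qquad\text{a.e.} \tag{6}$$
We also have the exact identity
$$D_{jk}(t)=\int\Big(\mathbf 1\{G_j(s)<t\le G_k(s)\}-\mathbf 1\{G_k(s)<t\le G_j(s)\}\Big)dQ(s). \tag{7}$$
Indeed, the first indicator is that of $U_k(t)\le s<U_j(t)$, and the second is that of $U_j(t)\le s<U_k(t)$.

Define
$$D_n=\max_{j,k}|D_{jk}|,\qquad H_n=\max_{j\ge2}\sup_{\lambda}\|\partial T_j(\lambda,Q_j^n)\|,\qquad\mathcal E_n=H_n^r+H_n\,(D_n/\delta_n)^{r-1}.$$
By **A1**, $H_n$ converges a.e. to the function $H_\infty$ obtained by replacing $Q_j^n$ with $Q$. By **A4**, $H_\infty\in L^r(0,1)$.

Let $\tau_n=\min_j\min(U_j,1-U_j)$. We partition $(0,1)$ into the random *blocks*
$$B_m=\{t:2^{-m-1}<\tau_n(t)\le2^{-m}\},\qquad m\ge1.$$
On $B_m$ we have $H_n\le h_m:=H(2^{-m-1})$ and $D_n\le R_m:=R(2^{-m-1})$.

**Lemma A.1.** *Under **A1** and **A4** there is a summable sequence $(c_m)$ such that, for all $n$ and $m$,*
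$$\overline{\mathbb E}[D_n\mathbf 1_{B_m}]\le Cn^{-1/2}2^{-m/2}R_m, \tag{8}$$
$$\overline{\mathbb E}[\mathcal E_n\mathbf 1_{B_m}]\le c_m. \tag{9}$$

*Proof.* Let $x=2^{-m}$. Almost surely,
$$B_m\subset\big(0,\max_lG_l(x)\big]\cup\big(\min_lG_l(1-x),1\big). \tag{10}$$
Hence $\overline{\mathbb E}\mathbf 1_{B_m}\le2Jx$.

Let $A(s)=[\min_lG_l(s),\max_lG_l(s)]$ and let $O(s)$ be its length. Then $\mathbb EO(s)\le C\sqrt{s(1-s)/n}$. Since the $G_l$ are nondecreasing, $A(s)$ meets the first interval of (10) in a set of length at most $O(\min(s,x))$. It meets the second in a set of length at most $O(\max(s,1-x))$. The expected length of $A(s)\cap B_m$ is therefore at most $C\sqrt{x/n}$, for every $s$.

The integrand in (7) vanishes unless $t\in A(s)$. For $t\in B_m$ it also vanishes unless $s\in(x/2,1-x/2)$, a set of $dQ$-measure at most $R_m$. Fubini's theorem gives (8).

For $r\ge2$, use $D_n^{r-1}\le R_m^{r-2}D_n$ on $B_m$. For $r\le2$, use Hölder's inequality
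$$\overline{\mathbb E}[D_n^{r-1}\mathbf 1_{B_m}]\le\big(\overline{\mathbb E}[D_n\mathbf 1_{B_m}]\big)^{r-1}\big(\overline{\mathbb E}\mathbf 1_{B_m}\big)^{2-r}.$$
As $\delta_n^{r-1}=n^{-\alpha/2}$, both cases give (9) with
$$c_m=C\big(h_m^r\,2^{-m}+h_mR_m^{r-1}\,2^{-m(1-\alpha/2)}\big).$$
The functions $H$ and $R$ are nonincreasing. So $c_m$ is at most a constant times the integral in **A4** restricted to $(2^{-m-2},2^{-m-1})$, and $\sum c_m<\infty$. ∎

We will use the following consequence of (9) several times. A sequence bounded in absolute value by $C\mathcal E_n$ is uniformly integrable as soon as its restriction to $B_1\cup\dots\cup B_M$ is uniformly integrable for each $M$. In particular, $H_n^r$ is uniformly integrable.

### A.2 Proof of Theorem 3.1 and Corollary 3.2

Set
$$\ell_{jk}(\theta)=\big[T_j(\theta_j,Q_j^n)-Q_j^n\big]-\big[T_k(\theta_k,Q_k^n)-Q_k^n\big].$$
Then $\ell_{jk}(\theta^\star)=0$ and $|\ell_{jk}(\theta)-\ell_{jk}(\theta')|\le2H_n\|\theta-\theta'\|$. By (1),
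$$M_n(\theta)-M_n(\theta^\star)=\sum_{j<k}a_{jk}\int_0^1\big(|D_{jk}+\ell_{jk}(\theta)|^r-|D_{jk}|^r\big)dt. \tag{11}$$
We will need the elementary bound
$$\big||x+y|^r-|x+y'|^r\big|\le C\big(|x|^{r-1}+|y|^{r-1}+|y'|^{r-1}\big)|y-y'|. \tag{12}$$

**STEP 1: Consistency.** By (12), the integrands in (11) are bounded by $C\mathcal E_n$. On finitely many blocks they are bounded by a constant. By (6) and Vitali's theorem, (11) converges in $L^1(\mathbb P)$ to
$$M(\theta)=\sum_{j<k}a_{jk}\int_0^1|T_j(\theta_j,Q)-T_k(\theta_k,Q)|^r\,dt.$$
By (12) again, (11) is Lipschitz in $\theta$ with constant $C\int\mathcal E_n\,dt=O_{\mathbb P}(1)$. The function $M$ is continuous by dominated convergence. So the convergence is uniform on $\Theta$, in probability.

If $M(\theta)=0$, connectedness gives $T_j(\theta_j,Q)=T_1(\theta_1^\star,Q)=Q$ almost everywhere for all $j$. Then $\theta=\theta^\star$ by **A2**. Since $\Theta$ is compact, $\widehat h:=\widehat\theta^n-\theta^\star$ tends to zero in probability.

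**STEP 2: Growth near $\theta^\star$.** Choose numbers $\eta_n\to0$ with $\mathbb P(\|\widehat h\|\le\eta_n)\to1$. On this event $|\ell_{jk}(\widehat\theta^n)-L_{jk}(\widehat h)|\le e_n\|\widehat h\|$, where
$$e_n=\sum_{j\ge2}\ \sup_{\|\lambda-\theta_j^\star\|\le\eta_n}\|\partial T_j(\lambda,Q_j^n)-V_j(Q)\|.$$
We have $e_n\to0$ a.e. and $e_n\le J(H_n+H_\infty)$, so $\overline{\mathbb E}e_n^r\to0$. Since $N^{1/r}$ is a norm, with probability tending to one,
$$\sum_{j<k}a_{jk}\int_0^1|\ell_{jk}(\widehat\theta^n)|^r\,dt\ge c\|\widehat h\|^r. \tag{13}$$

**STEP 3: The rate.** For $r>1$,
$$|x+y|^r-|x|^r\ge c|y|^r-C|x|^{r-1}|y|.$$
When $|y|\ge2|x|$, this follows from $|x+y|\ge|y|/2$. Otherwise it follows from convexity and $|y|^r\le2^{r-1}|x|^{r-1}|y|$. Now (11) is nonpositive at $\widehat\theta^n$. Together with (13), this gives, with probability tending to one,
$$\|\widehat h\|^{r-1}\le C\int_0^1H_nD_n^{r-1}\,dt. \tag{14}$$
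The right side is $O_{\mathbb P}(\delta_n^{r-1})$ by (9).

For $r=1$, use $|x+y|-|x|\ge|y|-2\min(|x|,|y|)$. With probability tending to one, either $\widehat h=0$ or
$$c\le\int_0^1\min\big(D_n/\|\widehat h\|,\,H_n\big)dt. \tag{15}$$
If $\sqrt n\|\widehat h\|\ge K$, the right side is at most $\int\min(\sqrt nD_n/K,H_n)\,dt$. By Lemma A.1, the mean of this integral is at most $C_M/K+\sum_{m>M}c_m$, for each $M$. Choose $M$ and then $K$ large. Markov's inequality proves tightness.

Finally, coupling each $\varepsilon_{ij}$ with $T_j(\widehat\theta_j^n,\varepsilon_{ij})$ gives $W_r^r(\widehat\mu^n,\bar\mu^n)\le\|\widehat h\|^r\int H_n^r\,dt$. This proves the corollary. ∎

### A.3 Proof of Theorem 4.1

Let $\Gamma_n(u)=\delta_n^{-r}[M_n(\theta^\star+\delta_nu)-M_n(\theta^\star)]$. By **A2**, it is defined on any given ball for large $n$. Its integrand for the pair $(j,k)$ is
$$|x_n+y_n|^r-|x_n|^r,\qquad x_n=D_{jk}/\delta_n,\quad y_n=\ell_{jk}(\theta^\star+\delta_nu)/\delta_n. \tag{16}$$
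For fixed $u$ we have $|y_n|\le CH_n$ and $y_n\to L_{jk}(u)$ a.e. By (12), the integrand is bounded by $C\mathcal E_n$.

**STEP 1: The case $r<2$.** On finitely many blocks, $H_n$ is bounded and $\sqrt nD_n$ is bounded in $L^1$ by (8). Since $r-1<1$, it follows that $\mathcal E_n$ is uniformly integrable. By (6) and Vitali's theorem, $\Gamma_n(u)\to\Gamma(u)$ in $L^1(\mathbb P)$. Fatou's lemma also gives
$$\overline{\mathbb E}\big[H_\infty^r+H_\infty|q\Delta_{jk}|^{r-1}\big]<\infty. \tag{17}$$
So, almost surely, the integrals defining $\Gamma(u)$ converge absolutely for all $u$.

**STEP 2: Expansion for $r\ge2$.** Write the integrand (16) as
$$|y_n|^r+r\,x_n^{\langle r-1\rangle}y_n+\rho(x_n,y_n).$$
Each term is bounded by $C\mathcal E_n$. After integration and summation, the first gives $N(u)$ in the limit, by Vitali's theorem.

Note that $x_n^{\langle r-1\rangle}=\sqrt nD_{jk}^{\langle r-1\rangle}$. By (8), $|x_n|^{r-1}$ is bounded in $L^1$ on finitely many blocks.

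The remainder $\rho$ vanishes if $r=2$. If $r>2$, Taylor's formula gives $|\rho(x_n,y_n)|\le C(1+|x_n|^{r-2})$ on finitely many blocks, so the remainder is uniformly integrable. Moreover $x_n\to0$ a.e., by (6) and because $\sqrt n\delta_n\to\infty$. Since $\rho$ is continuous and $\rho(0,y)=0$, we get $\overline{\mathbb E}|\rho(x_n,y_n)|\to0$.

In the middle term we may replace $y_n$ by $V_j(Q_j^n)\cdot u_j-V_k(Q_k^n)\cdot u_k$, with an error tending to zero in $L^1$. Indeed, the difference is at most $CH_n$, and by **A1** it tends to zero uniformly on finitely many blocks. As $D_{kj}=-D_{jk}$, we obtain
$$\Gamma_n(u)=N(u)+r\sum_{j\ge2}\sum_ka_{jk}\,S_{jk}^n\cdot u_j+o_{\mathbb P}(1),\qquad S_{jk}^n=\sqrt n\int_0^1V_j(Q_j^n)\,D_{jk}^{\langle r-1\rangle}\,dt.$$

**STEP 3: Limit of $S_{jk}^n$.** Let $\chi:[0,1/2]\to[0,1]$ be continuous, zero near $0$, and equal to one on $[2^{-M-1},1/2]$. Let $S_{jk}^n(\chi)$ be the same integral with the extra factor $\chi(\tau_n)$. By (9),
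$$\mathbb E\|S_{jk}^n-S_{jk}^n(\chi)\|\le\sum_{m>M}c_m. \tag{18}$$
By (7) and Fubini's theorem, with an oriented inner integral,
$$S_{jk}^n(\chi)=\int\Big[\sqrt n\int_{G_j(s)}^{G_k(s)}\chi(\tau_n(t))\,V_j\big(Q(U_j(t))\big)\,|D_{jk}(t)|^{r-2}\,dt\Big]dQ(s). \tag{19}$$

Fix an outcome for which (5) holds, and fix $s$. Then $\sqrt n(G_k(s)-G_j(s))\to\Delta_{jk}(s)$. All the $U_l(t)$ tend to $s$, uniformly over $t$ in the inner interval. There are two cases.

- If $G_j(s)<t\le G_k(s)$, then $U_k(t)\le s<U_j(t)$. So $Q(U_j(t))\to Q(s+)$ and $Q(U_k(t))\to Q(s)$.
- If $G_k(s)<t\le G_j(s)$, these two limits are exchanged.

In both cases $|D_{jk}(t)|\to g(s)$. The bracket in (19) therefore tends to
$$\chi(\min(s,1-s))\;g(s)^{r-2}\Big[V_j(Q(s+))\Delta_{jk}^+(s)-V_j(Q(s))\Delta_{jk}^-(s)\Big].$$
The bracket is bounded uniformly in $n$ and $s$. It vanishes for $s$ outside a fixed compact subinterval of $(0,1)$, on which $dQ$ is finite. Dominated convergence gives the almost sure limit of (19).

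The same calculation applies to $\sqrt n\int\chi(\tau_n)\|V_j(Q_j^n)\|\,|D_{jk}|^{r-1}dt$, whose mean is at most $\sum_mc_m$. Apply Fatou's lemma and then let $\chi$ increase to one. This shows that the integrand in (2) is absolutely integrable for $\mathbb P\otimes dQ$. So the cutoff can be removed in the limit as well as in (18), and $\Gamma_n(u)\to\widetilde\Gamma(u)$ in probability.

**STEP 4: Convergence of the minimizers.** Let $\Gamma_\infty$ be $\Gamma$ if $r<2$, and $\widetilde\Gamma$ otherwise. It is finite and convex, hence continuous. For $u\ne0$, we have $z^{-r}\Gamma_\infty(zu)\to N(u)>0$ as $z\to\infty$; for $\Gamma$ this follows from (12), (17) and dominated convergence. A convex function that tends to infinity along every ray is coercive, so the set of minimizers is nonempty and compact. For $r>1$ the function is strictly convex, because $|\cdot|^r$ is strictly convex and $N$ vanishes only at zero. For $r=2$ its minimizer is $-\Phi^{-1}Y$.

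By (12), $\Gamma_n$ is Lipschitz on each ball with constant $O_{\mathbb P}(1)$. So $\Gamma_n\to\Gamma_\infty$ uniformly on balls, in probability. The minimizer $\widehat u_n=\widehat h/\delta_n$ of $\Gamma_n$ is tight by Theorem 3.1. Hence $\Gamma_\infty(\widehat u_n)\le\min\Gamma_\infty+o_{\mathbb P}(1)$. By continuity and coercivity, the distance from $\widehat u_n$ to $\arg\min\Gamma_\infty$ tends to zero in probability. ∎

### A.4 Proof of Theorem 4.2

Inequalities (14) and (15) remain available. We change the value of $\delta_n$ in $\mathcal E_n$ and $\Gamma_n$.

*Part 1.* Take $\delta_n=n^{-1/2}$. It is enough to show that $\mathcal E_n$ is uniformly integrable. Then (14) gives tightness, and Steps 1 and 4 of Section A.3 apply.

Let $p=r-1$ and $w=(1+|Q|)^{\kappa/p}q$. On at least a quarter of any segment $[a,b]$ we have $|x|\ge\frac12\max(|a|,|b|)$. Apply this with $a=\min_jQ_j^n(t)$ and $b=\max_jQ_j^n(t)$. Since $Q$ is locally absolutely continuous, a change of variables gives
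$$H_nD_n^p\le C\Big(\int_a^b(1+|x|)^{\kappa/p}dx\Big)^p\le C\sum_j\Big|\int_t^{U_j(t)}w(s)\,ds\Big|^p.$$

Split $w=\min(w,K)+(w-K)^+$ and multiply by $n^{p/2}$. The first part contributes at most $CK^p\sum_j\|\sqrt n(U_j-\mathrm{id})\|_\infty^p$. This is uniformly integrable by the Dvoretzky–Kiefer–Wolfowitz inequality. By Theorem A.3, the mean of the second contribution is at most
$$C\int_0^1\big((w-K)^+\big)^p\,(t(1-t))^{p/2}\,dt,$$
which tends to zero as $K\to\infty$, by (3). The term $H_n^r$ is already known to be uniformly integrable, so $\mathcal E_n$ is too.

*Part 2.* Here $H$ and $R$ are bounded. Each $|D_{jk}(t)|$ is either zero or at least the smallest distance between atoms. Also, a.e., $D_n=0$ for all large $n$.

If $r=1$, the right side of (15) is at most $C\int\mathbf 1\{D_n\ne0\}\,dt$, which tends to zero. Hence $\mathbb P(\widehat h=0)\to1$.

If $1<r<2$, take $\delta_n=n^{-1/(2(r-1))}$. Since $D_n^{r-1}\le CD_n$, (8) gives (9) with $c_m=C2^{-m/2}$, and (14) gives tightness. In Step 2 of Section A.3, the derivative of $|\cdot|^r$ is now $(r-1)$-Hölder, so $|\rho(x_n,y_n)|\le C|y_n|^r\le C$. This remainder vanishes when $x_n=0$, so it tends to zero in $L^1$. In Step 3, $dQ$ is carried by finitely many jumps. At each of them $|D_{jk}(t)|\ge g(s)>0$ on the inner interval of (19), so $|D_{jk}|^{r-2}$ is bounded there. The rest of Steps 2 to 4 is unchanged. ∎

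### A.5 Proof of Theorem 4.3

Put $p=r-1$, $\delta=n^{-1/2}$ and $\omega_n=\omega(\delta)>0$.

*Part 1.* Let $K_n=O_{\mathbb P}(1)$ be a positive integer with $\max_j\|U_j-\mathrm{id}\|_\infty\le K_n\delta$. Then $D_n(t)\le Q(t+K_n\delta)-Q(t-K_n\delta)$, which is a sum of $2K_n$ increments of step $\delta$. Hence
$$\int_0^1D_n^p\,dt\le(2K_n)^{p+1}\omega_n^p. \tag{20}$$
Since $H_n$ is bounded, (14) gives the result.

*Part 2.* Let $\Psi(h)=\int_0^1(D_{21}-h)^{\langle p\rangle}dt$. With probability tending to one the minimizer is interior, and then $\Psi(\widehat h)=0$. Consider the events
$$\mathcal A=\{U_2(t)\ge t+\delta\text{ and }U_1(t)\le t\text{ for all }t\in[\eta,1-\eta]\},$$
$$\mathcal B=\Big\{\int_{(0,1)\setminus[\eta,1-\eta]}D_{21}^{\langle p\rangle}\,dt\ge0\Big\}.$$
By (5),
$$\liminf_n\mathbb P(\mathcal A)\ge\mathbb P\big(\mathbb G_2>1\text{ and }\mathbb G_1<0\text{ on }[\eta,1-\eta]\big)>0.$$
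Exchanging the two samples shows that $\mathbb P(\mathcal B)\ge1/2$. Both events are increasing in the independent variables $\xi_{i2}$ and $-\xi_{i1}$. By Theorem A.4, $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)/2$. On $\mathcal A\cap\mathcal B$, condition (4) gives $\Psi(0)\ge c\,\omega_n^p$.

If $p\le1$, then $|\Psi(0)-\Psi(h)|\le2|h|^p$. If $p>1$, Hölder's inequality and (20) give, on the event $\{K_n\le K\}$,
$$|\Psi(0)-\Psi(h)|\le C_K\big(|h|^p+|h|\,\omega_n^{p-1}\big).$$
Choose $K$ so large that the probability of $\mathcal A\cap\mathcal B\cap\{K_n\le K\}$ has a positive lower limit. On this event, $\Psi(\widehat h)=0$ forces $|\widehat h|\ge c'\omega_n$.

*Part 3.* Choose $\eta$ so that $Q$ is Lipschitz on $(0,2\eta)$ and on $(1-2\eta,1)$, and $Q(2\eta)<Q(1-\eta)$. For small $\delta$, the part of $\omega(\delta)^p$ coming from outside $[\eta,1-\eta]$ is $O(\delta^p)$. The part coming from $[\eta,1-\eta]$ is at least $c\delta^p$, by Jensen's inequality. So (4) holds.

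By parts 1 and 2, tightness is equivalent to boundedness of $\sqrt n\,\omega(n^{-1/2})$. This is the $L^p$ norm of a difference quotient of $Q$. If it is bounded, weak compactness in $L^p$, with $p>1$, shows that the distributional derivative of $Q$ lies in $L^p$. Conversely, that property gives $\omega(\delta)\le\delta\|q\|_p$. ∎

### A.6 Auxiliary results

The first result is the special construction of [14, Theorem 3.1.1]. We use $J$ independent copies of it.

**Theorem A.2.** *There is a probability space carrying a Brownian bridge $\mathbb G$ and, for each $n$, a sample of $n$ independent uniform variables whose empirical distribution and quantile functions $G^n$, $U^n$ satisfy $\sqrt n(U^n-\mathrm{id})\to\mathbb G$ and $\sqrt n(G^n-\mathrm{id})\to-\mathbb G$ uniformly, almost surely.*

The second is [4, Theorem 5.3], written for a law whose quantile function is a primitive of $w$.

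**Theorem A.3.** *For $p\ge1$ and a nonnegative, locally integrable function $w$ on $(0,1)$,*
$$\mathbb E\int_0^1\Big|\int_t^{U^n(t)}w(s)\,ds\Big|^pdt\le C_p\,n^{-p/2}\int_0^1w(t)^p\,(t(1-t))^{p/2}\,dt.$$

The third is Harris's inequality, in the form given in [8].

**Theorem A.4.** *If the indicators of $\mathcal A$ and $\mathcal B$ are coordinatewise nondecreasing functions of finitely many independent real random variables, then $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)$.*
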